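# A Short Proof of All-Time Safety for a Corrected Semi-Cooperative Protocol under a Common Stochastic Wind

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Han and Panagou state that their semi-cooperative protocol keeps unicycle agents separated for all time with probability 0.997, despite white wind and sensor noise. This paper shows that the statement fails for the published protocol, under the regularity its authors assume. It then gives a short proof of the same conclusion for a protocol with a corrected speed law and observer. The proof requires a wind common to all agents, bounded nominal speeds, bounded initial estimation errors, a safe start and explicit constant margins. It applies to every closed-loop solution and every steering law. Convergence to the goals is not proved, and the published stochastic convergence claim is shown to be impossible at bounded speed.

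## I. Introduction

A team of vehicles must avoid collisions even when it is pushed by the wind and knows its own state only approximately. Reactive protocols suit this task because each vehicle consults only its neighbors.

In the semi-cooperative protocol of Panagou [2], agents steer along vector fields and slow down for the neighbors they are approaching. Garg, Han and Panagou [1] extend it to stochastic disturbances. Their main result, [1, Thm. 3], asserts that with probability 0.997 all pairs remain separated at all times. The argument passes through the nominal analysis of [2], a steady-state treatment of the headings, a stability theorem for the Extended Kalman Filter (EKF) [3], a covariance bound [4] and a trigonometric lemma. We know of no later proof or correction.

Estimation error has also been treated with barrier functions. In [5], [6], the safety constraint is tightened by a given error bound. In [7], probabilistic error bounds yield safety over a finite horizon. Infinite horizons are more delicate, and [8] refutes a different all-time guarantee for stochastic systems.

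The theorem of [1] cannot be proved as printed, because it is false. We prove its conclusion for the same plant, horizon and probability, but for a modified controller. The contributions are:

(i) a short proof of all-time safety for the corrected protocol, under a common wind and with bounded speeds and initial errors (Theorem 2);

(ii) counterexamples to Theorems 2, 3 and 4 of [1], the first two under a regularity condition asserted there.

The safety proof consists of one inequality for a pair of agents and one explicit error formula. It needs no analysis of vector fields and no filter theory.

The braking profile, the margin $d_m+2\epsilon_d$ and the cancellation of the wind in relative motion come from [1], [2]. Using a worst-case value in the safety constraint follows [5], [6]. Vanishing gains go back to stochastic approximation [9] and are used for noisy consensus in [10]. Removing a shared error by subtraction is the principle of differential navigation, and union bounds over time blocks are standard for confidence sequences [11].

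Section II gives the model and the protocol of [1]. Section III contains the corrected design and its analysis, Section IV works through numerical examples, and Section V concludes.

## II. Modeling and Problem Statement

Agent $i\in\{1,\dots,N\}$ has position $r_i\in\mathbb R^2$, heading $\theta_i\in\mathbb R$ and goal $r_{gi}$. Put $q_i=(r_i,\theta_i)$ and $\eta_i=(\cos\theta_i,\sin\theta_i)$. In Itô form, the model of [1] is

$$
dr_i=(u_i\eta_i+\bar w)\,dt+dW,\qquad d\theta_i=\omega_i\,dt,\qquad dY_i=q_i\,dt+dV_i. \tag{1}
$$

The mean wind $\bar w(t)$ is known and bounded. The noises $W$ and $V_i=(V_i^r,V_i^\theta)$ are independent Brownian motions with covariances $P_wt$ and $P_{v_i}t$, where $P_{v_i}$ is positive definite. Write $\sigma^2=\max_i\|P_{v_i}\|$. As in [1, (1)], the same wind acts on all agents.

The set $\mathcal N_i$ consists of the other agents within distance $R_c$ of agent $i$. Neighbors exchange their speeds and state estimates. Define

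$$
d_{ij}=\|r_i-r_j\|,\qquad J_{ij}=(r_i-r_j)^T\eta_i .
$$

A hat indicates evaluation at the estimates. The wind cancels in $r_i-r_j$, so $d_{ij}^2$ is absolutely continuous and, almost everywhere,

$$
\tfrac12\tfrac{d}{dt}d_{ij}^2=u_iJ_{ij}+u_jJ_{ji}. \tag{2}
$$

The team is *safe* when $d_{ij}\ge d_m$ for all $i\neq j$, where $0<d_m\le R_c$.

**Guidance in [1].** A field $F_i$ blends attraction to the goal with repulsion from neighbors. Let $G_i=k_{ui}\tanh(\|r_i-r_{gi}\|)F_i/\|F_i\|$ and $\varphi_i=\arg(G_i-\bar w)$. The nominal speed and the turn rate are

$$
u_{ic}=\|G_i-\bar w\|,\qquad \omega_i=-k_{\omega i}(\theta_i-\varphi_i)+\|G_i\|\,\eta_i^T\nabla_{r_i}\varphi_i, \tag{3}
$$

with gains $k_{ui},k_{\omega i}>0$.

**Braking in [1].** Fix $\mu>0$, $\varepsilon_i\in(0,1)$ and distances $d_*<d_\epsilon$. Let $D_{ik}=D_{ki}$ and $L_{ik}$ be the values that the controller uses for $d_{ik}$ and $J_{ik}$. Given a set $\mathcal K_i$ of *critical* neighbors, put

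$$
\lambda_{ik}=\frac{\max\{0,D_{ik}-d_*\}}{d_\epsilon-d_*},\qquad
u_{i|k}=\lambda_{ik}u_{ic}+(1-\lambda_{ik})\,\varepsilon_i\frac{u_kL_{ki}}{|L_{ik}|},
$$

$$
s_i=-\frac1\mu\log\sum_{k\in\mathcal K_i}e^{-\mu u_{i|k}}. \tag{4}
$$

The protocol sets $u_i=s_i$. If $\mathcal K_i$ is empty, we read it as prescribing the conflict-free speed $u_{ic}$. It has two versions.

- *Known wind and exact states.* Here $(D,L,d_*)=(d,J,d_m)$. A neighbor $k$ is critical if $d_{ik}\le d_\epsilon$ and $J_{ik}<0$.
- *Stochastic case.* All quantities are evaluated at EKF estimates, and $(D,L,d_*)=(\hat d,\hat J,d_m')$ with $d_m'=d_m+2\epsilon_d$. A neighbor $k$ is critical if $\hat d_{ik}\le d_\epsilon$ and $\hat J_{ik}\le-\epsilon_J$. The margins $\epsilon_d,\epsilon_J$ are positive constants.

The repulsive fields are not written out in [1]. Propositions 1 and 2 need only the following property, which [1, Sec. III-B] asserts globally. The safety theorems do not use it.

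**(R)** The spatial derivatives of each $G_i$ are bounded near the configurations used in the counterexample.

Like [1], we do not study existence for the switched closed loop. The results apply to every solution with adapted, locally integrable inputs.

## III. Robust Coordination: Design and Analysis

We first show that a saturated speed law is safe whenever its data are pessimistic. We then construct an observer that supplies pessimistic data for all time with high probability.

### A. Control design under known disturbances

Keep (4), but set

$$
\mathcal K_i=\{k\in\mathcal N_i: D_{ik}\le d_\epsilon,\ L_{ik}<0\},\qquad
u_i=\max\{0,\min\{u_{ic},s_i\}\}, \tag{5}
$$

where $s_i=+\infty$ if $\mathcal K_i$ is empty. The cutoff at zero is present in the nominal law of [2] and absent from [1, (9)]. As in [1], the speeds are defined implicitly. At each state a solution exists by Brouwer's theorem, since (5) maps $\prod_i[0,u_{ic}]$ continuously into itself.

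**Lemma 1.** *Consider a path of (1), (4), (5) with $d_{ij}(0)\ge d_m$. Suppose that, whenever $d_{ij}<d_m$,*

$$
D_{ij}\le d_*,\qquad L_{ij}\le J_{ij},\qquad L_{ji}\le J_{ji}. \tag{6}
$$

*Then $d_{ij}(t)\ge d_m$ for all $t\ge0$.*

*Proof.* Consider a time at which $d_{ij}<d_m$. The two agents are neighbors and $\lambda_{ij}=\lambda_{ji}=0$. We claim that

$$
u_iL_{ij}+u_jL_{ji}\ge0 .
$$

This is clear unless one term is negative, say $u_iL_{ij}<0$. In that case $u_i>0$ and $j\in\mathcal K_i$, so

$$
0<u_i\le s_i\le u_{i|j}=\varepsilon_i\,u_jL_{ji}/|L_{ij}| .
$$

Hence $u_jL_{ji}\ge u_i|L_{ij}|$, which proves the claim.

The speeds are nonnegative, so (6) and the claim make (2) nonnegative whenever $d_{ij}<d_m$. If $d_{ij}(t_1)<d_m$, integrating (2) from the last earlier time at which $d_{ij}=d_m$ gives a contradiction. ∎

**Theorem 1.** *With exact states and $(D,L,d_*)=(d,J,d_m)$, the law (4), (5) keeps an initially safe team safe for all time, whatever the turn rates.*

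*Proof.* Condition (6) holds by definition. ∎

*Remark.* Lemma 1 uses only that $u_i\ge0$, and that $u_i\le\max\{0,u_{i|k}\}$ for each critical $k$ with $\lambda_{ik}=0$. Theorem 1 and Theorem 2 below therefore also hold for the explicit law

$$
u_i=u_{ic}\prod_{k\in\mathcal N_i}\min\bigl\{1,\ \lambda_{ik}+\max\{0,L_{ik}\}/d_m\bigr\},
$$

which has no algebraic loop.

Without the cutoff at zero, an agent can reverse into a neighbor that it is not watching.

**Proposition 1.** *Under (R), there are parameters for which the known-wind protocol of [1] loses safety from a nonempty open set of safe initial states. Thus [1, Thm. 2] fails.*

*Proof.* Take $\bar w=0$, $d_m=1$, $d_\epsilon=2$, $\varepsilon_i=\frac12$ and

$$
q_1=(0,0,0),\qquad q_2=(\tfrac32,0,\pi),\qquad q_3=(-\tfrac12,\tfrac{\sqrt3}2,\tfrac{2\pi}3).
$$

Choose distant goals, and gains for which $(u_{1c},u_{2c},u_{3c})=(1,19,\frac12)$. We have

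$$
J_{12}=J_{21}=-\tfrac32,\qquad J_{13}=\tfrac12,\qquad J_{31}=1,\qquad d_{23}>2 .
$$

So $\mathcal K_1=\{2\}$, $\mathcal K_2=\{1\}$ and $\mathcal K_3=\emptyset$, both at this state and nearby.

At this state $u_1=\frac12-\frac14u_2$ and $u_2=\frac{19}2-\frac14u_1$, which gives $u_1=-2$. Since $d_{13}=1$ and $u_3=\frac12$, equation (2) gives $\dot d_{13}=-\frac12$. Nearby, the speeds are continuous and the turn rates are bounded. Every sufficiently close initial state with $d_{13}>1$ therefore leads to $d_{13}<1$. ∎

### B. Extension to stochastic disturbances

A Kalman-type observer with bounded gain cannot keep its error bounded forever (Proposition 3). Safety, however, involves only relative positions. If all agents use the same deterministic gain, the wind causes the same error in every estimate, and that error cancels.

Let $\gamma(t)=(1+t)^{-1/3}$. Each agent runs, on its own measurements,

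$$
d\hat\theta_i=\omega_i\,dt+\frac{dY_i^\theta-\hat\theta_i\,dt}{1+t},\qquad
d\hat r_i=(u_i\hat\eta_i+\bar w)\,dt+\gamma\,(dY_i^r-\hat r_i\,dt). \tag{7}
$$

Write $\tilde\theta_i=\theta_i-\hat\theta_i$ and $\tilde r_i=r_i-\hat r_i$. As in [1], the initial errors are assumed bounded, say $|\tilde\theta_i(0)|\le\epsilon_0$ and $\|\tilde r_i(0)\|\le\epsilon_0$. For a failure probability $\delta\in(0,0.003]$, put

$$
a=\log(12N/\delta),\qquad \rho=\sigma\sqrt{2a},\qquad \epsilon_\theta=\epsilon_0+\rho. \tag{8}
$$

We use the Gaussian maximal inequality [12, Ch. II]: if $M$ is a scalar Brownian integral with deterministic integrand and $\operatorname{Var}M(T)\le v$, then for $b>0$,

$$
\Pr\Bigl(\sup_{t\le T}|M(t)|\ge b\Bigr)\le2e^{-b^2/(2v)}. \tag{9}
$$

**Lemma 2.** *If $|u_i|\le U$ for all $i$, then with probability at least $1-\delta$, for all $i,j$ and all $t\ge0$,*

$$
|\tilde\theta_i|\le\epsilon_\theta,\qquad \|\tilde r_i-\tilde r_j\|\le2(U+4)\epsilon_\theta .
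$$

*Proof.* Put $g(t)=\exp\int_0^t\gamma$ and $M_i(t)=\int_0^tg'\,dV_i^r$. Subtract (7) from (1) and use the integrating factors $1+t$ and $g$:

$$
(1+t)\tilde\theta_i=\tilde\theta_i(0)-V_i^\theta,
$$

$$
g\,\tilde r_i=\tilde r_i(0)+\int_0^tg\,u_i(\eta_i-\hat\eta_i)\,ds-M_i+\int_0^tg\,dW. \tag{10}
$$

Let $E$ be the event that the $3N$ inequalities

$$
|V_i^\theta(t)|\le\rho(1+t)^{2/3},\qquad |M_{i,l}(t)|\le e\rho\,g(t)\quad(l=1,2) \tag{11}
$$

hold for all $t\ge0$.

On $E$ we have $\|\eta_i-\hat\eta_i\|\le|\tilde\theta_i|\le\epsilon_\theta\gamma\le\epsilon_\theta$. Since $\gamma g=g'$, the first integral in (10) has norm at most $U\epsilon_\theta g$. The last integral does not depend on $i$. Using $g\ge1$ and $\sqrt2e<4$, we obtain

$$
\|\tilde r_i-\tilde r_j\|\le2(\epsilon_0+U\epsilon_\theta+\sqrt2e\rho)\le2(U+4)\epsilon_\theta .
$$

It remains to bound $\Pr(E^c)$. Since $g''=(\gamma^2-\gamma^4/3)g>0$ and $\gamma\le1$, every integer $n\ge1$ satisfies

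$$
\operatorname{Var}M_{i,l}(n)\le\sigma^2\int_0^n(g')^2\le\sigma^2g'(n)g(n)\le\sigma^2e^2n^{-1/3}g(n-1)^2 .
$$

Also $\operatorname{Var}V_i^\theta(n)\le\sigma^2n$. Apply (9) with $T=n$ and with the right sides of (11) evaluated at $n-1$. Each inequality then fails somewhere on $[n-1,n]$ with probability at most $2e^{-an^{1/3}}$. Since $n^{1/3}\ge1+\frac13\log n$ and $a\ge6$,

$$
\Pr(E^c)\le6N\sum_{n\ge1}e^{-an^{1/3}}\le6Ne^{-a}\sum_{n\ge1}n^{-2}\le\delta .\qquad∎
$$

The observer (7) is needed only for braking. The guidance (3) may still use EKF estimates.

### C. Safety analysis

Choose constants

$$
\epsilon_d\ge(U+4)\epsilon_\theta,\qquad \epsilon_J\ge2\epsilon_d+d_m\epsilon_\theta,\qquad d_m'=d_m+2\epsilon_d<d_\epsilon. \tag{12}
$$

The *corrected protocol* is (4), (5) with the estimates (7) and

$$
D_{ik}=\hat d_{ik},\qquad L_{ik}=\hat J_{ik}-\epsilon_J,\qquad d_*=d_m'.
$$

**Theorem 2.** *Let the agents obey (1) and the corrected protocol, with constants (8), (12). Allow any turn rates and any nominal speeds $u_{ic}\in[0,U]$. Suppose the team is initially safe and the initial estimation errors are at most $\epsilon_0$. Then*

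$$
\Pr\bigl(\|r_i(t)-r_j(t)\|\ge d_m\ \text{ for all }t\ge0\text{ and all }i\ne j\bigr)\ge1-\delta\ge0.997 .
$$

*Proof.* Work on the event of Lemma 2. Whenever $d_{ij}<d_m$, we have $\hat d_{ij}\le d_{ij}+2\epsilon_d\le d_m'$ and

$$
\hat J_{ij}-J_{ij}=(r_i-r_j)^T(\hat\eta_i-\eta_i)-(\tilde r_i-\tilde r_j)^T\hat\eta_i\le d_m\epsilon_\theta+2\epsilon_d\le\epsilon_J .
$$

The same holds with $i$ and $j$ exchanged. This is (6), so Lemma 1 applies to every pair. ∎

The guidance (3) is covered with $U=\max_ik_{ui}+\sup_t\|\bar w(t)\|$. No bound on $P_w$ is required. The value $\epsilon_d=\sqrt{2(1+\sigma^2)}$ used in [1] is admissible whenever $(U+4)\epsilon_\theta\le\sqrt2$, that is, for small sensor noise and initial error.

The corrected protocol treats a close neighbor as critical when $\hat J_{ik}<\epsilon_J$, so the agent brakes whenever it *may* be approaching. The test $\hat J_{ik}\le-\epsilon_J$ of [1] reacts only when it is *certainly* approaching. It therefore misses shallow approaches.

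**Proposition 2.** *Consider the stochastic protocol of [1] with $N=2$ and any fixed gains, covariances and margins. Take $\ell>d_m'$ and $\alpha\in(0,\pi/2)$ with $\ell\sin\alpha<\epsilon_J$. Let*

$$
\hat q_1(0)=q_1(0)=(0,\ell/2,-\alpha),\qquad \hat q_2(0)=q_2(0)=(0,-\ell/2,\alpha),\qquad \bar w=(-\kappa,0).
$$

*Under (R), safety is lost with probability $1-O(1/\kappa)$ as $\kappa\to\infty$. Thus [1, Thm. 3] fails.*

*Proof.* The EKF is

$$
d\hat q_i=(u_i\hat\eta_i+\bar w,\ \omega_i)\,dt+K_i(dY_i-\hat q_i\,dt), \tag{13}
$$

$$
\dot P_i=u_i(A_iP_i+P_iA_i^T)-K_iP_i+\operatorname{diag}(P_w,0),
$$

where $A_i=\partial(\hat\eta_i,0)/\partial\hat q_i$ and $K_i=P_iP_{v_i}^{-1}$. The gain is printed with the opposite sign in [1], and the argument covers both signs.

Let $X=(q_i,\hat q_i,P_i)_{i=1,2}$ and rescale time by $s=\kappa t$. Let $X^0$ be the solution, from the same initial state, of the smooth system $X'=b(X)$ given by

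$$
r_i'=\eta_i-(1,0),\qquad \hat r_i'=\hat\eta_i-(1,0),\qquad \theta_i'=\hat\theta_i'=0,\qquad P_i'=A_iP_i+P_iA_i^T .
$$

Along $X^0$ the estimates are exact, and $d_{12}=\ell-2s\sin\alpha$ reaches $d_m/2$ at some time $S$. On $[0,S]$,

$$
\hat J_{12}=\hat J_{21}=-d_{12}\sin\alpha>-\epsilon_J .
$$

Choose $h\in(0,d_m/4)$ so small that, within distance $h$ of this path, (R) applies and no neighbor is critical. There, (3) gives $u_i=\kappa+O(1)$ and $\omega_i=O(1)$. Let $\tau$ be the first $s$ with $\|X(s)-X^0(s)\|=h$. Up to $\tau\wedge S$,

$$
dX=\bigl(b(X)+O(1/\kappa)\bigr)\,ds+dM, \tag{14}
$$

where $M$ is a martingale with quadratic variation $O(1/\kappa)$.

We now make the usual small-noise estimate [13, Ch. 2]. With suprema taken over $[0,\tau\wedge S]$, Gronwall's inequality gives

$$
\sup\|X-X^0\|\le C\bigl(\kappa^{-1}+\sup\|M\|\bigr),
$$

with $C$ independent of $\kappa$. Doob's inequality gives $\mathbb E\sup\|M\|^2=O(1/\kappa)$. Hence $\Pr(\tau\le S)=O(1/\kappa)$. If $\tau>S$, the separation at $s=S$ is at most $d_m/2+2h<d_m$. ∎

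Condition (R) holds in this example if, for instance, the repulsion is radial, the blending is continuously differentiable and both goals have positive abscissa. Along the path, $F_i$ is then a convex combination of a nonzero vertical vector and a vector with positive first coordinate, so it does not vanish.

### D. Analysis of convergence to the goals

According to [1, Thm. 4], with probability 0.997 the distance to the goal has a limit, which lies below a fixed constant. The analysis in [1] also treats the EKF error and gain as bounded for all time. At bounded speed, both events have probability zero.

**Proposition 3.** *Let $P_w\neq0$, and consider a solution of (1) on $[0,\infty)$ with $u_i$ bounded. Almost surely:*

*(a) $\limsup_{t\to\infty}\|r_i(t)-r_{gi}\|=\infty$;*

*(b) for an observer (13) with adapted gain, $K_i$ and $q_i-\hat q_i$ are not both bounded on $[0,\infty)$.*

*Proof.* Choose a unit vector $z$ with $c=z^TP_wz>0$. Put $\xi=z^T(r_i-r_{gi})$ for (a) and $\xi=z^T(r_i-\hat r_i)$ for (b). In both cases $d\xi=\beta\,dt+dM$, where $M$ is a continuous local martingale starting at zero. Since $W$ and $V_i$ are independent, $d\langle M\rangle\ge c\,dt$. On the event that the assertion fails, $\xi$ and $\beta$ are both bounded.

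By the Dambis–Dubins–Schwarz theorem [12, Ch. V], a continuous local martingale with $M(0)=0$ and $\langle M\rangle_\infty=\infty$ equals $B(\langle M\rangle)$ for a standard Brownian motion $B$. Here $\langle M\rangle$ passes from $n$ to $n+1$ in time at most $1/c$. Therefore

$$
|B(n+1)-B(n)|\le2\sup|\xi|+c^{-1}\sup|\beta|\qquad\text{for all }n .
$$

These increments are independent standard Gaussians, so they are almost surely unbounded. ∎

The protocol of [1] has bounded speeds when $N=1$. It also has bounded speeds for any $N$ when $\epsilon_J>d_\epsilon$, because $|\hat J_{ik}|\le\hat d_{ik}$ then rules out critical neighbors. In both cases [1, Thm. 4] fails. Part (a) applies to the corrected protocol as well.

## IV. Numerical Examples

The values below are computed from the formulas. No simulations were run.

**Margins.** The first scenario of [1] has $N=20$, $\sigma=0.1$, $\bar w=(-0.2,0.7)$, $d_m=0.8$ and $R_c=7.28$. Take $k_{ui}=1$, $\epsilon_0=0$ and $\delta=0.003$. Then $U<1.73$ and $\epsilon_\theta<0.476$, so (12) holds with

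$$
\epsilon_d=2.73,\qquad d_m'=6.26,\qquad \epsilon_J=5.85,\qquad d_\epsilon=7 .
$$

These distances fit within the sensing radius. The smaller value $d_m'=3.64$ used in [1] is covered by Theorem 2 when $\sigma\le0.05$.

For the same scenario, the formulas of [1] give $\epsilon_J\approx11.0>R_c>d_\epsilon$. With those constants the published braking rule never acts, and Proposition 3 applies.

**Aligned headings.** The failure of [1, Thm. 3] does not depend on strong wind or an initial heading error. Keep the margins of [1] and let $\bar w=0$. Suppose that $F_i=\sum_{j\ne i}(r_i-r_j)/d_{ij}$ whenever all distances are below $7.2$.

Place agent 1 at the origin and three other agents at $(3.7,0)$ and $(-3.2,\pm1.9)$. Give them distant goals, exact initial estimates and headings $\theta_i=\varphi_i$. All initial distances lie between $d_m'=3.64$ and $7.2$. For $r_1=(x,0)$ with $0\le x\le3$,

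$$
F_1=\Bigl(\frac{2(x+3.2)}{\sqrt{(x+3.2)^2+1.9^2}}-1,\ 0\Bigr)
$$

points along the positive $x$-axis. The other three fields are nonzero, because those agents are the vertices of a triangle containing $r_1$.

Set $k_{u1}=\kappa$ and $k_{\omega1}=c\kappa$ for any fixed $c>0$, and fix the other gains. In the time $s=\kappa t$, the closed loop again has the form (14) with a smooth drift. In the limit system the outer agents are stationary, while agent 1 follows the axis to $(3,0)$, at distance $0.7<d_m$ from a neighbor. The estimate following (14) shows that safety is lost with probability $1-O(1/\kappa)$.

## V. Conclusions and Future Work

The all-time safety claim of [1] fails for the published protocol. Its conclusion holds, with the margins (12), once the speed is saturated, the braking test is made pessimistic and the braking data come from observers with a common vanishing gain. The proof relies on all agents feeling the same wind and on the absence of process noise in the headings.

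We have not proved that the corrected protocol avoids deadlock or brings the agents near their goals. By Proposition 3, such a guarantee cannot be a pathwise limit. It would have to take a weaker form, such as a bound at each fixed time or on average. Finding such a bound, and treating winds that differ between agents, are left for future work.
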